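# Beyond Mixing Times: Sharp Relaxation of Entropy and Graph Invariants via Short Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Random edge rewiring is a standard way to randomize a $d$-regular graph on $n$ vertices, and the convergence of the von Neumann entropy has been deduced from the mixing time of this chain. However, the mixing time measures how long labelled edges are remembered, and the entropy does not see labels. We determine the relevant time scales. Let $s$ be time, scaled so that each edge is selected at rate one. For $d\le n^c$ and every initial graph, we show that at logarithmic times the distance of the isomorphism class from equilibrium equals an explicit distance between Poisson laws, up to a polynomially small error. The isomorphism class therefore has cutoff at $s=\frac13\log n+\frac16\log d$, with an explicit profile, whereas the labelled graph needs $s\ge\log(n/d)-O(1)$. For all $3\le d<n$, the worst-case bias of the expected entropy decays at exponential rate exactly three, down to order $1/n$. For fixed $d$, no graph invariant remembers the initial graph substantially longer than the entropy does.

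## 1 Introduction

Structural encodings summarize a graph by quantities that do not depend on the names of its vertices. Qian et al. [1] build such an encoding, EntSE, from the von Neumann entropy, and they study its response to degree-preserving edge rewiring. Their Theorem 4.4 says that the expected entropy of a rewired $d$-regular graph approaches the mean over uniform $d$-regular graphs within $\mathrm{poly}(n,d)$ steps. The proof combines the boundedness of the entropy with the mixing theorem of Cooper, Dyer and Greenhill [2].

One can improve this statement by inserting a better mixing bound. With $m=nd/2$ edges, Robertson [3] recently obtained $O(d^2m\log m)$ steps for $d$ up to order $n^{1/7}$. Nevertheless, even an optimal mixing bound gives the wrong answer. The labelled chain is far from equilibrium while many initial edges survive. A forest of surviving edges, however, reveals essentially nothing about a regular graph once its labels are removed. What remains visible is a surviving cycle, and cycles disappear at least three times faster than edges.

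We prove that short cycles account for everything that remains visible. Our contributions are the following.

- **The Distance from Every Initial Graph:** For $d\le n^c$, we compute the largest possible bias of a bounded isomorphism invariant from the short cycle counts of the initial graph (Theorem 4.1).
- **Cutoff Before Mixing:** All invariants reach equilibrium after $(1+o(1))\frac m4\log(n\sqrt d)$ steps of the non-lazy chain, and this is sharp. For $d=n^{o(1)}$, labelled mixing takes asymptotically at least three times as long (Corollary 4.2).
- **Entropy Dynamics in All Degrees:** We bound the bias of the expected entropy above and below, with matching exponential rate (Theorem 4.3).
- **Entropy as a Slowest Invariant:** For fixed $d$, this single number detects the initial graph up to the threshold for all invariants (Corollary 4.4).

## 2 Related Works

**Mixing of the Labelled Chain.** Besides [2, 3], polynomial mixing has been proved for all bipartite degree sequences [4] and announced for all graphical degree sequences [5]. Tikhomirov and Youssef [6] obtained the order $n\log n$ for bipartite graphs of fixed degree, by comparison with the configuration model. Olesker-Taylor [7] proved cutoff for rewiring of perfect matchings, where no move is rejected. Kortchemski, Bušić and Massoulié [8] proved cutoff for a projection of a constrained matching chain that records edge counts between finitely many types. These works do not treat the projection to isomorphism classes.

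**Statistics under Rewiring and Noise.** Klaise and Johnson [9] derived the decay $e^{-3s}$ of the clustering coefficient from a mean-field ansatz, starting from disjoint cliques. This is the closest precursor of our rate. Li, Mucha and Taylor [10] used the entropy under rewiring to compare networks with random ensembles. Switchings give Poisson approximations for cycle counts at equilibrium [11, 12], and the role of these counts in likelihood ratios is familiar from small subgraph conditioning [13]. Recent work considers cycle counts in noisy random lifts [14] and the effect of noise on planted subgraphs [15].

**Techniques.** We borrow several ideas. Contraction over blocks of many transpositions is due to Berestycki and Şengül [16], and the count of short fragments to Berestycki and Durrett [17] and Schramm [18]. Entropy increments control translation invariance in [19]. We also use the standard inversion between homomorphisms and embeddings [20], the switching method of [11, 12], and the walk exposure of Broder and Shamir [21].

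## 3 Preliminary Concepts

**Notations.** Let $3\le d<n$ and $N=nd=2m$. Let $\Omega$ be the set of simple $d$-regular graphs on $[n]$, with uniform law $\pi$. We write $Z_j(G)$ for the number of $j$-cycles of $G$, and $\theta_j=(d-1)^j/(2j)$. Logarithms are natural, and $d_{\rm TV}$ is half the $\ell^1$ distance.

**Von Neumann Entropy.** If $\lambda_1,\dots,\lambda_n$ are the Laplacian eigenvalues of $G\in\Omega$, then
$$\mathcal H_{\rm VN}(G)=-\sum_i\frac{\lambda_i}{N}\log\frac{\lambda_i}{N}.$$

**Edge Rewiring.** A *switch* replaces two vertex-disjoint edges by another perfect matching of their four endpoints. It is *valid* if the result is simple. Given $\beta\in[1/4,3/4]$, the chain $(G_t)$ performs each valid switch with probability $\beta/m^2$ and otherwise stays put. Its kernel $P$ is symmetric. The *scaled time* after $t$ steps is
$$s=\zeta t,\qquad \zeta=2\beta/m.$$
Choosing two disjoint edges and one of the three matchings uniformly corresponds to $\beta=2m/(3(m-2d+1))$. This non-lazy chain and its lazy version [2] are both covered for $n\ge36$.

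**Graph Invariants.** A function on $\Omega$ is *invariant* if it is constant on isomorphism classes. Examples are $\mathcal H_{\rm VN}$ and any function of the multiset of EntSE values. We set
$$d_{\rm iso}(G_0,t)=\max\big\{|\mathbb Eh(G_t)-\pi(h)| : h:\Omega\to[0,1]\text{ invariant}\big\}.$$
This is the total variation distance of the isomorphism class of $G_t$ from equilibrium.

## 4 Relaxation of Graph Invariants and Entropy

We first treat all invariants at once, and then specialize to the entropy.

### 4.1 General Invariants: Short Cycles Determine the Distance

**Theorem 4.1.** *Let $\epsilon\in(0,1/2]$ and $J=\lceil2/\epsilon\rceil$. There is $c>0$ such that, for all large $n$, all $3\le d\le n^c$, all $G_0\in\Omega$ and all $t$ with $s\ge\epsilon\log n$,*
$$\big|d_{\rm iso}(G_0,t)-d_{\rm TV}(\Pi_s,\Pi_\infty)\big|\le n^{-c},\qquad\text{where}\quad \Pi_s=\bigotimes_{j=3}^J\mathrm{Poi}\big(\theta_j+Z_j(G_0)e^{-js}\big).$$

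The key step is a cancellation. Suppose that a switch preserves all connected subgraphs of minimum degree at least two with fewer than $k$ edges. After a random relabelling of the nearby vertices, the switch cannot be seen from fewer than $k$ edges. Appendix A shows that its effect then decays like $e^{-ks}$, up to a small error. Appendix B deduces the theorem and the following worst-case statement.

**Corollary 4.2.** *There is an absolute $c>0$ with the following property. Let $3\le d\le n^c$, fix $a\in\mathbb R$, and let $t=\lfloor\zeta^{-1}(\frac13\log n+\frac16\log d+a)\rfloor$. As $n\to\infty$,*
$$\max_{G_0}d_{\rm iso}(G_0,t)=d_{\rm TV}\Big(\mathrm{Poi}\big(\theta_3+\tfrac16\sqrt d\,(d-1)e^{-3a}\big),\ \mathrm{Poi}(\theta_3)\Big)+o(1).$$
*If $d\to\infty$, the limit is $2\Phi(e^{-3a}/\sqrt{24})-1$, where $\Phi$ is the standard normal distribution function. In contrast, $d_{\rm TV}(P^t(G_0,\cdot),\pi)\to1$ for any $G_0$ and any times with $s-\log(n/d)\to-\infty$.*

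The shift of the Poisson mean has order $e^{-3a}\sqrt{\theta_3}$, so this is a cutoff with a window of $O(m)$ steps. By the last assertion, no bound on the labelled mixing time can imply it.

### 4.2 Entropy: The Exact Rate

Let $b(t)=\max_{G_0}|\mathbb E\mathcal H_{\rm VN}(G_t)-\pi(\mathcal H_{\rm VN})|$ be the bias studied in Theorem 4.4 of [1].

**Theorem 4.3.** *There are absolute constants $c,C>0$, and a constant $C_\gamma$ for each $\gamma\in(0,1/2]$, such that for all $3\le d<n$ and $t\ge0$,*
$$c\,\frac{e^{-3s}}d-\frac Cn\ \le\ b(t)\ \le\ C_\gamma\Big(\frac{e^{-(3-\gamma)s}}d+\frac1n\Big).$$
*If $d\le d_0$ or $d\ge n^\epsilon$, the upper bound holds with $\gamma=0$ and a constant depending on $d_0$ or $\epsilon$.*

Thus an accuracy $\varepsilon$ with $1/n\ll\varepsilon\ll1/d$ is reached at scaled time $(\frac13+o(1))\log\frac1{d\varepsilon}$. For fixed $d$ and $\varepsilon$, a linear number of steps suffices.

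Qian et al. ask how much is lost by compressing a structure to its entropy. For the whole graph under rewiring, the detection threshold is preserved.

**Corollary 4.4.** *Fix $d\ge3$ and $\epsilon\in(0,1/2]$, and let $n\to\infty$ with $s\ge\epsilon\log n$. Put $\Sigma=\sum_{j=3}^JZ_j(G_0)e^{-js}$. If $\Sigma\to0$, then $d_{\rm iso}(G_0,t)\to0$. If $\Sigma\to\infty$, the total variation distance between the law of $\mathcal H_{\rm VN}(G_t)$ and its equilibrium law tends to $1$.*

Both results are proved in Appendix C.

## 5 Conclusion

At logarithmic times, a rewired unlabelled regular graph of small polynomial degree remembers its initial state only through short cycles. This gives a cutoff for all invariants well before the chain mixes, and the entropy relaxes at rate three in every degree. Three limitations remain. The exponent $c$ in Theorem 4.1 is small and is not optimized. Theorem 4.3 does not describe the bias below order $1/n$. For unbounded $d=n^{o(1)}$, its upper bound retains the arbitrarily small loss $\gamma$.

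## A Smoothing and Gradient Estimates

Throughout, $n$ is large and $Q=d\log n$. Constants $C$, including exponents, may depend on fixed parameters such as $\epsilon,k,\eta$, but not on $n,d,t,\beta$ or the initial state. The lemmas and the proposition of Appendices A and B assume $s\le3\log n$, so that $t\le CnQ$. They also assume $d\le n^c$, where $c$ is chosen last.

### A.1 The Chain on Pairings

Give each vertex $d$ half-edges, and let $v(i)$ be the vertex of $i\in[N]$. A *pairing* $x$ is a perfect matching of $[N]$, viewed as a multigraph, and $x(i)$ is the partner of $i$. The group $S_N$ acts on pairings and preserves $\mathrm{dist}(x,y)=|x\setminus y|$. At most $\mathrm{dist}(x,y)$ transpositions are needed to turn $x$ into $y$. Let $\Gamma\le S_N$ be the group preserving the partition into vertices. A function on pairings is *invariant* if it is $\Gamma$-invariant.

At each step, draw a uniform *proposal* $(i,j)\in[N]^2$ and declare it *active* with probability $\beta$. It is *blocked* if $v(i)$ and $v(x(j))$ are equal or adjacent, or if $v(j)$ and $v(x(i))$ are. If it is active and unblocked, apply the transposition $(i\,j)$. For each $i$, at most $2d(d+1)$ values of $j$ are blocked.

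At a simple pairing, the unblocked proposals correspond four-to-one to valid switches. This chain therefore extends $P$, and we keep the same letter. It commutes with $\Gamma$.

An active proposal meets a given set of $j$ pairs with probability $j\zeta(1-j/N)$ per step. Hence, for fixed $j$ and $s\le 3\log n$, this set is untouched up to scaled time $s$ with probability
$$e^{-js}\big(1+O(n^{-1}\log n)\big).\tag{1}$$
These facts hold for every $d$.

Let $\sigma_t^x$ be the product of the transpositions applied when starting from $x$, so that the state is $\sigma_t^xx$. Let $\mu_t^x$ be the law of $\sigma^x_t$. Products of measures denote convolution.

**Lemma A.1.** *(a) If $\mathrm{dist}(x,y)\le r$ and the same proposals are used, then $\mathbb E\,\mathrm{dist}(\sigma_t^yy,\sigma_t^xy)\le CrQ/n$.*

*(b) If $\rho\in S_N$ moves at most $r$ points, then $\|\mu_t^x-\rho\mu_t^x\rho^{-1}\|_1\le CrQ/n$.*

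*Proof.* If two pairings are at distance $r'$, at most $Cr'd^2$ proposals are blocked at exactly one of them. Indeed, such a proposal either contains a half-edge whose partner differs, or tests one of at most $2r'$ vertex pairs whose adjacency differs.

(a) Let $I_t$ count the steps at which the two chains decide differently. Then $\mathrm{dist}(\sigma_t^yy,\sigma_t^xy)\le2I_t$ and $\mathrm{dist}(\sigma_t^xy,\sigma_t^xx)\le r$. Hence
$$\mathbb EI_{t+1}\le\mathbb EI_t+C(r+\mathbb EI_t)/n^2.$$
As $t\le n^2$, this gives $\mathbb EI_t\le Crt/n^2$.

(b) Run a second chain from $x$ with proposals $(\rho i,\rho j)$. Until the decisions differ, the products are $\sigma$ and $\rho\sigma\rho^{-1}$, and the states are within distance $2r$. At most $Crd^2$ proposals containing a moved point are blocked in either chain. The other proposals are covered by the first paragraph. So the first disagreement has probability at most $Cr/n^2$ per step. ∎

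### A.2 Local Invariance of the Random Permutation

For $R\subset[N]$, let $\mathcal N_k(R)$ be the linear span of the measures on $S_N$ that are invariant under right multiplication by $\mathrm{Sym}(R\setminus S)$ for some $S\subset R$ with $|S|<2k$.

**Lemma A.2.** *If $1\le|R|\le r$, the $\ell^1$ distance from $\mu_t^x$ to $\mathcal N_k(R)$ is at most $Cr^{2k}(e^{-ks}+Q^Cn^{-1/16})$.*

*Proof.* We may assume $s\ge5$. Put $T=\lceil n^{7/8}\rceil$, $t_0=t-T$ and $\ell=n^{1/4}$. Let $V$ be the union of the cycles of the permutation $\sigma=\sigma^x_{t_0}$ that are longer than $\ell$.

**(i) The set $V$ is large.** Consider the graph on $[N]$ whose edges are the active proposals up to time $t_0$. Let $W$ count the points in components of size at most $\ell$, and put $a=\zeta t_0/2=s/2-o(1)\ge2$. By a union bound over spanning trees, a given point lies in a component of size $j\le\ell$ with probability at most
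$$\frac{j^{j-2}}{(j-1)!}\,a^{j-1}\Big(1-\frac{2\beta j(N-j)}{N^2}\Big)^{t_0-j+1}\le Ce^{-a}(ae^{1-a})^{j-1}.$$
Thus $\mathbb EW\le CNe^{-s/2}$. Adding or deleting an edge changes $W$ by at most $2\ell$, so the Efron–Stein inequality gives $\operatorname{Var}W\le Ct\ell^2$. Deleting the blocked proposals increases $W$ by at most $C\ell Q^2$ in expectation.

Next count the cycles of the current permutation that have length at most $\ell$ and are not entire components of the graph of applied transpositions. A merger of two cycles does not increase this count, because two entire components merge into an entire component. A split increases it by at most the number of fragments of length at most $\ell$. The expected number of such fragments is at most $2\ell/N$ per step. These cycles therefore cover at most $2t\ell^2/N$ points in expectation.

Altogether $|V^c|/N\le Ce^{-s/2}+X$, where $0\le X\le1$ and $\mathbb EX\le Q^Cn^{-1/4}$. Hence
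$$\mathbb E(|V^c|/N)^{2k}\le Ce^{-ks}+Q^Cn^{-1/4}.\tag{2}$$

**(ii) The entropy on $V$ is nearly maximal.** Let $\kappa$ be the law of one step when blocking is ignored. It is central and $\kappa(\mathrm{id})\ge1/4$. The conditional law of each true step is at most $(1+Cd/n)\kappa$, so $\mu^x_{t_0}\le e^{CQ^2}\kappa^{t_0}$.

Let $Y$ record $V$, the restriction $\sigma|_{V^c}$ and the cycle type of $\sigma|_V$. Let $\mu_Y$ be the conditional law of $\sigma$, which is supported on a coset $\sigma\,\mathrm{Sym}(V)$. Put $D_Y=\log|V|!-\mathrm{Ent}(\mu_Y)$, where $\mathrm{Ent}$ is Shannon entropy.

Under $\kappa^{t_0}$, given $Y$, the restriction $\sigma|_V$ is uniform on a conjugacy class with at most $N/\ell$ cycles. This class has at least $|V|!\,N^{-N/\ell}$ elements. The chain rule for relative entropy gives
$$\mathbb ED_Y\le CQ^2+(N/\ell)\log N\le Q^Cn^{3/4}.\tag{3}$$

**(iii) The last $T$ steps smooth the law.** A blocked proposal occurs in these steps with probability at most $CTd/n$. Since $\kappa$ is central,
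$$\|\mu_t^x-\mathbb E[\mu_Y\kappa^T]\|_1\le CQn^{-1/8}.$$
Suppose $|V|\ge N/2$. Let $\tau$ be a uniform transposition of $V$, and let $\kappa_V$ be the average of $\delta_{\rm id}$ and the law of $\tau$. Then $\kappa=\frac1{10}\kappa_V+\frac9{10}\kappa'$ for a probability measure $\kappa'$. Both $\kappa_V$ and $\kappa'$ commute with $\mathrm{Sym}(V)$.

For any law $\mu$, concavity and Pinsker's inequality give
$$\mathrm{Ent}(\mu\kappa_V)-\mathrm{Ent}(\mu)\ge\mathbb E_\tau\big[\mathrm{Ent}\big(\tfrac{\mu+\mu\tau}2\big)-\mathrm{Ent}(\mu)\big]\ge\tfrac18\,\mathbb E_\tau\|\mu(1-\tau)\|_1^2 .$$
So the numbers $\mathbb E_\tau\|\mu_Y\kappa_V^j(1-\tau)\|_1^2$, $j\ge0$, have sum at most $8D_Y$. They are nonincreasing because $\kappa_V$ commutes with $\tau$, so the $j$th is at most $8D_Y/(j+1)$. Expand $\kappa^T$ binomially and use $\mathbb E(1+\mathrm{Bin}(T,\frac1{10}))^{-1}\le10/T$. This yields
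$$\mathbb E_\tau\|\mu_Y\kappa^T(1-\tau)\|_1\le\sqrt{80D_Y/T}.\tag{4}$$

**(iv) Passing to the set $R$.** Let $R'$ be a uniform set of size $|R|$, independent of $Y$. Discard $\mu_Y\kappa^T$ if $|V|<N/2$ or $|R'\setminus V|\ge2k$. This has probability at most $Cr^{2k}$ times the bound in (2).

Otherwise, replace $\mu_Y\kappa^T$ by its right average over $\mathrm{Sym}(R'\cap V)$, which lies in $\mathcal N_k(R')$. Every permutation is a product of distinct transpositions. The error is therefore at most the sum of $\|\mu_Y\kappa^T(1-\tau)\|_1$ over the transpositions of $R'\cap V$. By (3) and (4), its mean is at most $r^2Q^Cn^{-1/16}$.

The lemma thus holds for some $R'$. Conjugate by a permutation that maps $R'$ to $R$ and moves at most $2r$ points, and apply Lemma A.1(b). ∎

### A.3 Cancellation for Invariants

A *cell* of size $|R|$ is a set $\mathrm{Sym}(R)x$, where $R$ is a union of pairs of $x$. A signed measure $\nu$ on pairings has *order $k$* if $\nu\{y:F\subset y\}=0$ for every set $F$ of fewer than $k$ pairs, including $F=\emptyset$. A *core* of $x$ is a nonempty set of its pairs forming a connected multigraph of minimum degree at least two. Loops and double edges count as cycles.

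**Lemma A.3.** *Let $y=\tau x$ for a transposition $\tau$, and suppose that $x$ and $y$ have the same cores with fewer than $k$ edges. Then there is a signed measure $\nu$ of order $k$, supported on a cell of size at most $d^C$, such that $\|\nu\|_1\le2$ and $\nu(h)=h(x)-h(y)$ for all invariant $h$.*

*Proof.* Assume $x\neq y$. Let $U_0$ be the set of vertices of the two changed pairs, and let $U$ consist of the vertices within distance $k$ of $U_0$. The set $U$ is the same in $x$ and $y$. Let $\nu$ be the average of $\delta_{gx}-\delta_{gy}$ over those $g\in\Gamma$ that fix all half-edges outside $U$. It is supported on the cell given by the pairs meeting $U$. Only its order needs proof.

View a set $F$ of fewer than $k$ pairs as a multigraph with half-edges, and call its vertices and half-edges outside $U$ *pinned*. A *homomorphism* to $x$ is a map on vertices and half-edges that respects incidence and pairs, fixes everything pinned, and sends the other vertices into $U$. An *embedding* is a homomorphism that is injective on vertices and half-edges. The number of $g$ with $gF\subset x$ is the number of embeddings, times a factor independent of $x$.

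Every homomorphism factors uniquely as a quotient map followed by an embedding. By induction on the number of vertices plus edges, it suffices to show that the homomorphism counts into $x$ and $y$ agree for all patterns with fewer than $k$ edges. These counts multiply over components, so assume that the pattern is connected.

A copy of it, injective or not, that meets the complement of $U$ avoids $U_0$. Such copies are common to $x$ and $y$. This settles patterns with a pinned vertex, and for the others it lets us drop the requirement that the image lie in $U$.

For the unrestricted counts, use induction on size again. A single vertex has $n$ images. Deleting a leaf divides the count by $d$. If the minimum degree is at least two, the image of each embedding is a core, so the embeddings into $x$ and $y$ agree. The remaining homomorphisms are embeddings of smaller connected quotients. Their numbers agree by the induction hypothesis and the same inversion. ∎

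Write $\mathrm{Lip}(h)=\max_{x,\tau}|h(x)-h(\tau x)|$, where $\tau$ ranges over transpositions.

**Proposition A.4.** *Fix $k\ge1$ and $\eta>0$. Every function $h$ on pairings satisfies*
$$\mathrm{Lip}(P^th)\le Ce^{-s}\,\mathrm{Lip}(h).\tag{5}$$
*If $h$ is invariant and $x,y$ are as in Lemma A.3, then*
$$|P^th(x)-P^th(y)|\le d^C\big(e^{-ks}+n^{-1+\eta}e^{-s}\big)\mathrm{Lip}(h).\tag{6}$$

*Proof.* Let $\|h\|_{k,r}$ be the supremum of $|\nu(h)|$ over measures of order $k$ with $\|\nu\|_1\le1$ that are supported on a cell of size at most $r$. Then $\mathrm{Lip}(h)\le2\|h\|_{1,4}$ and $\|h\|_{k,r}\le r\,\mathrm{Lip}(h)$.

Take such a $\nu$ on $\mathrm{Sym}(R)x$, and let $S\subset R$ with $|S|<2k$. Two pairings in the cell lie in the same $\mathrm{Sym}(R\setminus S)$-orbit exactly when they have the same pairs inside $S$. Fewer than $k$ disjoint pairs fit in $S$, so by inclusion–exclusion every orbit has $\nu$-mass zero. Consequently $\sum_\sigma\mu'(\sigma)\,\sigma\nu=0$ for all $\mu'\in\mathcal N_k(R)$. By Lemma A.1(a),
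$$\nu(P^th)=\sum_\sigma(\mu_t^x-\mu')(\sigma)\,(\sigma\nu)(h)+O(rQ/n)\,\mathrm{Lip}(h).$$
Each $\sigma\nu$ has order $k$ and is supported on a cell of size at most $r$. For $s\le(\log n)/(32k)$ and small $c$, Lemma A.2 therefore gives
$$\|P^th\|_{k,r}\le Cr^{2k}e^{-ks}\|h\|_{k,r}+CrQn^{-1}\mathrm{Lip}(h).\tag{7}$$
Taking $k=1$ and $r=4$, and iterating a bounded number of times, proves (5).

For (6), take $r=d^C$ from Lemma A.3. Divide the time into a bounded number of blocks, each of scaled length at most $\min(\eta/2,1/(32k))\log n$, and iterate (7). By (5), the error arising in a block $[s',s'']$ contributes at most
$$d^CQn^{-1}e^{-s'}e^{-k(s-s'')}\mathrm{Lip}(h)\le d^Cn^{-1+\eta}e^{-s}\mathrm{Lip}(h).$$
Now apply Lemma A.3 to the invariant function $P^th$. ∎

## B Proof of Theorem 4.1 and Corollary 4.2

Put $\delta=\epsilon^2/10$ and $K=\lceil2/\delta\rceil\ge16J$. In this appendix, *cores* have at most $K$ edges, and *short* cycles have length at most $J$. Let $N_j$ be the number of cores with $j$ edges. Each vertex lies in at most $d^C$ cores, so $N_j\le d^Cn$. For $\mathbf z=(z_3,\dots,z_J)$, write $|\mathbf z|=\sum_j z_j$.

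### B.1 Only the Numbers of Cycles Matter

**Lemma B.1.** *At any pairing, the number of $j$-edge cores created by a transposition, summed over all transpositions, is at most*
$$d^C\Big(n+\sum_{a+b\le j}N_aN_b\Big).\tag{8}$$
*If at most $\sqrt n$ cores are marked and $D_a$ counts the unmarked $a$-edge cores, this is at most*
$$d^Cn\Big(1+\sum_{a<j}D_a\Big).\tag{9}$$

*Proof.* Each transposition creates at most $d^C$ cores. For at most $d^Cn$ transpositions, the removed edges $e,f$ are within distance $2K$.

For any other transposition, delete the new edges from a new core. What remains splits into a part $F_e$ attached to the endpoints of $e$ and a part $F_f$ attached to those of $f$. If the core has one new edge, each part has at most one vertex of degree one and no isolated vertex, so it contains a cycle. If the core has both new edges, then $F_e\cup\{e\}$ and $F_f\cup\{f\}$ have minimum degree at least two. In both cases, $e$ and $f$ are within distance $K$ of old cycles of total length at most $j$. This proves (8).

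Finally, (9) follows from $N_aN_b\le n+d^Cn(D_a+D_b)$. ∎

Let $t_2=\lceil\delta\log n/\zeta\rceil$ and $s_2=\zeta t_2$.

**Lemma B.2.** *Let $h$ be invariant with values in $[0,1]$, let $u=P^{t_2}h$, and let $|\mathbf z|\le n^{1/4}$. There is a number $\phi(\mathbf z)$ with the following property. If $x$ contains a family of vertex-disjoint cycles, $z_j$ of each length $j$, and has $D$ other cores, then*
$$|u(x)-\phi(\mathbf z)|\le Q^C(1+D)n^{-\delta/2}.$$

*Proof.* Mark these cycles. Apply $\lceil2N\log N\rceil$ steps of the random transposition shuffle, without blocking, to the other $N'\ge N/2$ half-edges. By [22], after $\frac12N'\log N'+aN'$ steps with $a>0$, this shuffle is within $Ce^{-2a}$ of uniform in total variation. The final pairing is thus within $C/n$ of uniform among the pairings containing the marked cycles. Let $\phi(\mathbf z)$ be the mean of $u$ under that uniform law. It depends only on $\mathbf z$, because $\Gamma$ is transitive on such marked families.

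A step that preserves all cores changes $u$ by at most $d^Cn^{-1-\delta/2}$, by (6) with $k=K+1$ and $\eta=\delta/2$. These steps contribute at most $Q^Cn^{-\delta/2}$ in total.

Any other step changes $u$ by at most $Cn^{-\delta}$, by (5). Let $B_j$ be the expected total number of $j$-edge cores created. By (9),
$$B_j\le Q^C\Big(1+D+\sum_{a<j}B_a\Big),$$
so $B_j\le Q^C(1+D)$ by induction. Every destroyed core was either initially unmarked or created earlier. The expected number of these other steps is therefore at most $D+2\sum_jB_j$. ∎

### B.2 Evolution of the Conditioned Uniform Laws

Let $\Omega_{\mathbf z}$ consist of the graphs in $\Omega$ whose short cycles are vertex-disjoint and have counts $\mathbf z$. Let $\pi_{\mathbf z}$ be uniform on $\Omega_{\mathbf z}$, or equal to $\pi$ if this set is empty.

Let $q$ be the generator under which $z_j$ increases by one at rate $j\theta_j$ and decreases by one at rate $jz_j$. Under $e^{sq}(\mathbf z,\cdot)$, the coordinates are independent and are distributed as the independent sums
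$$\mathrm{Bin}(z_j,e^{-js})+\mathrm{Poi}\big(\theta_j(1-e^{-js})\big).\tag{10}$$

**Lemma B.3.** *Under $\pi$, the expected number of cores is at most $d^C$. If $|\mathbf z|\le2n^{1/4}$, then $\Omega_{\mathbf z}\ne\emptyset$, and under $\pi_{\mathbf z}$ the expected number of cores other than short cycles is at most $d^C$. If $|\mathbf z|\le n^{1/5}$, then*
$$\Big\|\pi_{\mathbf z}P^t-\sum_{\mathbf z'}e^{sq}(\mathbf z,\mathbf z')\pi_{\mathbf z'}\Big\|_1\le Q^Cn^{-1/4}.\tag{11}$$

*Proof.* Call two edges *far* if their nearest endpoints are at distance greater than $J$. Both switches of a far pair are valid. A short cycle created by such a switch must contain both new edges, and then both removed edges lay on short cycles.

**(i) Counting cores.** Suppose that $\Omega_{\mathbf z}\ne\emptyset$, and let $D_j$ count the $j$-edge cores other than short cycles. Each such core has an edge on no short cycle, because the short cycles are disjoint. Switching this edge with a far edge on no short cycle destroys the core and stays in $\Omega_{\mathbf z}$. There are at least $m$ such switches.

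Summed over all switches within $\Omega_{\mathbf z}$, destructions and creations of these cores balance, by reversibility. Hence (9) gives
$$\pi_{\mathbf z}(D_j)\le d^C\Big(1+\sum_{a<j}\pi_{\mathbf z}(D_a)\Big),$$
and the bound follows by induction. The same argument with no marked cycles applies to $\pi$.

In particular, some graph has at most $d^C$ cores. Repeatedly switching an edge of a short cycle with a far edge on no short cycle shows that $\Omega_{\mathbf 0}\ne\emptyset$.

**(ii) Counting switches.** Put $w(G,B)=P(G,B)/\zeta$, so that each valid switch has rate $1/(2m)$. Let $G\in\Omega_{\mathbf z}$ have $M$ cores. Call an edge *plain* if its ball of radius $4J$ is a tree. At most $d^CM$ edges are not plain.

A far pair with no edge on a short cycle leaves the class unchanged. A far pair with exactly one such edge removes that cycle and changes no other short cycle. For $j$-cycles, these switches have total rate $jz_j+O(d^C|\mathbf z|^2/n)$. There are $O(|\mathbf z|^2)$ other far pairs.

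Next consider two plain edges at distance $l\le J$. If $l\ge2$, both switches are valid. One creates, within the ball, a single cycle of length $l+1$, disjoint from all old short cycles. The other creates no short cycle. If $l\le1$, no valid switch creates a short cycle. None of these switches destroys one. There are $m(d-1)^j+O(d^CM)$ plain pairs at distance $j-1$, so they create $j$-cycles at rate $j\theta_j+O(d^CM/n)$. At most $d^CM$ pairs remain.

Write $\mathbf z'\sim\mathbf z$ for the possible jumps of $q$, and let $B_{\mathbf z}$ be the complement of $\Omega_{\mathbf z}\cup\bigcup_{\mathbf z'\sim\mathbf z}\Omega_{\mathbf z'}$. Together with (i), these counts give
$$\mathbb E_{G\sim\pi_{\mathbf z}}\Big[\sum_{\mathbf z'\sim\mathbf z}|w(G,\Omega_{\mathbf z'})-q(\mathbf z,\mathbf z')|+w(G,B_{\mathbf z})\Big]\le d^Cn^{-1/2}.\tag{12}$$
All jump rates of $q$ are at least one. So (12) proves that the classes are nonempty, by induction from $\mathbf 0$.

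**(iii) Evolving the law.** Let $|\mathbf z|\le n^{1/4}$, and consider the signed measure $\pi_{\mathbf z}(P-I)/\zeta$. Since $P$ is symmetric, its value at $G\in\Omega_{\mathbf z}$ is $-\pi_{\mathbf z}(G)w(G,\Omega_{\mathbf z}^c)$. At any other $G$, its value is $w(G,\Omega_{\mathbf z})/|\Omega_{\mathbf z}|$.

Let $\mathbf z'\sim\mathbf z$. By (12) at $\mathbf z'$, the normalized restriction of this measure to $\Omega_{\mathbf z'}$ is within $d^Cn^{-1/2}$ of $\pi_{\mathbf z'}$. By (12) at $\mathbf z$, its mass is $q(\mathbf z,\mathbf z')+O(d^Cn^{-1/2})$, which is at most $d^Cn^{1/4}$. The parts on $\Omega_{\mathbf z}$ and $B_{\mathbf z}$ are controlled directly by (12). Hence
$$\Big\|\pi_{\mathbf z}P-\sum_{\mathbf z'}(I+\zeta q)(\mathbf z,\mathbf z')\pi_{\mathbf z'}\Big\|_1\le\zeta d^Cn^{-1/4}.$$
Replacing $I+\zeta q$ by $e^{\zeta q}$ costs at most $\zeta^2d^Cn^{1/2}$, which is absorbed in this bound.

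Iterate until the $q$-process first has $|\mathbf z|>n^{1/4}$. From $|\mathbf z|\le n^{1/5}$, this happens by time $s$ with probability at most $Q^Cn^{-1/4}$, by Markov's inequality for the number of upward jumps. This proves (11). ∎

### B.3 The Cores That Survive

Start from a pairing representing $G_0$. An initial core is *intact* as long as none of its half-edges has occurred in an active proposal. Let $Y_j$ count the intact $j$-cycles, and put $\bar y_j=Z_j(G_0)e^{-js}$. A cycle shares an edge with at most $d^C$ others of the same length. Applying (1) to single cycles and to edge-disjoint pairs gives
$$\mathbb E(Y_j-\bar y_j)^2\le d^C\bar y_j+C\bar y_j^2\,n^{-1}\log n.\tag{13}$$
Define $g_j(s)=1+\sum_{a\le j}Z_a(G_0)e^{-as}$.

**Lemma B.4.** *Let $\Lambda\ge Q$. With probability at least $1-C/\Lambda$, the pairing at time $t$ has at most $\Lambda^C(1+g_K(s)^2/n)$ cores that are not intact. Here $C$ does not depend on $\Lambda$.*

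*Proof.* Regard an active proposal as killing all cores containing one of its half-edges, and then giving birth to all cores of the resulting pairing that contain one. A proposal is blocked with probability at most $Cd/n$. By (8), the conditional expected number of $j$-edge births in a step is at most
$$d^Cn^{-1}\Big(1+n^{-1}\sum_{a+b\le j}N_aN_b\Big).$$
After its birth, a core survives according to (1), independently of the past.

We choose constants $b_1,\dots,b_K$ inductively. Let $T_j$ be the first time at which $N_a>\Lambda^{b_a}g_a$ for some $a\le j$, with $g_a$ evaluated at the current scaled time. Put $T_0=\infty$.

Count the $j$-edge cores born in steps that start before $T_{j-1}$. For $s'\le s$ we have $g_a(s')\le e^{a(s-s')}g_a(s)$, while a core born at $s'$ survives to $s$ with probability at most $Ce^{-j(s-s')}$. Since $a+b\le j$, the expected number of these cores alive at $s$ is at most
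$$\Lambda^C\big(1+g_j(s)^2/n\big).\tag{14}$$
The same bound holds for those born during $[s,s+1]$. The exponent depends only on $K$ and $b_1,\dots,b_{j-1}$.

Every core contains a cycle, so the expected number of intact $j$-edge cores is at most $d^Cg_j(s)$. Also $g_j\le d^Cn$ and $g_j(s)\le e^Kg_j(s+1)$. Apply Markov's inequality on each of the $O(\log n)$ unit intervals of scaled time. For $b_j$ large enough, this gives
$$\mathbb P(T_j<T_{j-1},\ T_j\le t)\le1/\Lambda.$$
Thus $\mathbb P(T_K\le t)\le K/\Lambda$. One more application of Markov's inequality to (14) proves the lemma. ∎

### B.4 Completion of the Proofs

*Proof of Theorem 4.1.* Let $\Lambda=n^\xi$, where $\xi>0$ is small in terms of $\epsilon$, and let $c$ be small in terms of $\xi$. We write $\approx$ for equality up to an error $O(n^{-c'})$, with $c'>0$ depending only on $\epsilon$.

By (5), at scaled time $3\log n-O(\zeta)$ the chain is within $Cm/n^3$ of $\pi$ from every graph. Since the distance is nonincreasing, this settles $s>3\log n$, where both distances in the theorem are $O(1/n)$. Combined with (10) and (11) for $\mathbf z=\mathbf 0$, it also gives, in total variation,
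$$\pi\approx\sum_{\mathbf z}\Pi_\infty(\mathbf z)\pi_{\mathbf z}.\tag{15}$$

**Case 1: $\bar y_j>\Lambda$ for some $j\le J$.** By (13), the event $\{Z_j>\bar y_j/2\}$ has probability at least $1-d^C/\Lambda$ for $G_t$. By Lemma B.3, it has probability at most $d^C/\Lambda$ under $\pi$. The same threshold separates $\Pi_s$ from $\Pi_\infty$. Both distances are therefore $\approx1$.

**Case 2: $\bar y_j\le\Lambda$ for all $j\le J$.** This bound also holds for $J<j\le K$, because $e^{-js}\le n^{-2}$. Write $t=t_1+t_2$ and $s_1=\zeta t_1$. Then $s_1\ge0.9\epsilon\log n$ and $s_2/s\le\epsilon/10+o(1)$. The identity
$$Z_j(G_0)e^{-js_1}=Z_j(G_0)^{s_2/s}\big(Z_j(G_0)e^{-js}\big)^{s_1/s}$$
shows that $g_K(s_1)\le n^{\epsilon/8}$.

Let $\mathbf Y=(Y_3,\dots,Y_J)$ be the intact cycle counts at time $t_1$. We use three first moment bounds at this time.

- An intact core that is not a cycle, or a pair of intersecting intact cycles, contains a cycle and at least one more edge. The expected number of these structures is at most $d^Cg_K(s_1)e^{-s_1}$.
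- The expected number of intact cycles with length in $(J,K]$ is at most $d^Cne^{-Js_1}$.
- We have $\mathbb E|\mathbf Y|\le Cn^{1/16}$.

So, with probability $\approx1$, the intact cores are vertex-disjoint short cycles and $|\mathbf Y|\le n^{1/5}$. By Lemma B.4, with probability $\approx1$ there are at most $\Lambda^C$ other cores. We take $\xi$ small enough that $\Lambda^C\le n^{\delta/4}$.

Let $h:\Omega\to[0,1]$ be invariant, extend it by zero to non-simple pairings, and put $u=P^{t_2}h$. Apply Lemma B.2 both to $G_{t_1}$ and to a sample of $\pi_{\mathbf Y}$, whose other cores are bounded by Lemma B.3. Then apply (11). Uniformly in $h$,
$$\mathbb Eh(G_t)=\mathbb Eu(G_{t_1})\approx\mathbb E\,\pi_{\mathbf Y}(u)\approx\mathbb E\sum_{\mathbf z}e^{s_2q}(\mathbf Y,\mathbf z)\pi_{\mathbf z}(h).$$

We use $d_{\rm TV}(\mathrm{Bin}(y,p),\mathrm{Poi}(yp))\le p$ from [23], together with $d_{\rm TV}(\mathrm{Poi}(a),\mathrm{Poi}(b))\le|a-b|$. By (10),
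$$d_{\rm TV}\big(e^{s_2q}(\mathbf Y,\cdot),\Pi_s\big)\le\sum_{j=3}^J\Big(1+\theta_j+|Y_j-Z_j(G_0)e^{-js_1}|\Big)e^{-js_2}.$$
Since $Z_j(G_0)e^{-js_1}\le\Lambda e^{js_2}$, inequality (13) at time $t_1$ bounds the mean of the right side by
$$d^C\Big(\sqrt\Lambda\,e^{-3s_2/2}+\Lambda\sqrt{n^{-1}\log n}\Big)\approx0.$$
With (15), we obtain
$$\mathbb Eh(G_t)-\pi(h)\approx\sum_{\mathbf z}\big(\Pi_s(\mathbf z)-\Pi_\infty(\mathbf z)\big)\pi_{\mathbf z}(h).$$
Both Poisson laws give mass $\approx1$ to $|\mathbf z|\le n^{1/4}$. In that range the classes are nonempty, disjoint and closed under isomorphism, so the values $\pi_{\mathbf z}(h)\in[0,1]$ can be prescribed freely. Maximizing over $h$ and decreasing $c$ completes the proof. ∎

*Proof of Corollary 4.2.* Take $\epsilon=1/4$. For $4\le j\le J$ we have $Z_j(G_0)e^{-js}\le d^Cn^{-1/3}=o(1)$.

Always $Z_3\le nd(d-1)/6$. This is attained up to a factor $1+O(d/n)$ by disjoint copies of $K_{d+1}$, together with one $d$-regular graph on between $d+1$ and $2d+1$ vertices. The distance $d_{\rm TV}(\mathrm{Poi}(\theta+y),\mathrm{Poi}(\theta))$ increases with $y\ge0$, since it is attained on an upper tail. This gives the formula, and the central limit theorem gives its limit as $d\to\infty$.

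For the last assertion, (1) and Chebyshev's inequality show that $G_t$ shares at least $me^{-s}/2\gg d^2$ edges with $G_0$, with probability tending to one. Under $\pi$, the expected number of shared edges is $md/(n-1)\le d^2$. ∎

## C Proof of Theorem 4.3 and Corollary 4.4

Here $3\le d<n$ is arbitrary. Let $A$ be the adjacency matrix, and put $p_k=n^{-1}\mathrm{tr}(A/d)^k$. On $[-1,1]$,
$$\varphi(x):=(1-x)\log(1-x)=-x+\sum_{k\ge2}\frac{x^k}{k(k-1)}.$$
Since the Laplacian is $dI-A$,
$$\mathcal H_{\rm VN}=\log n-\frac1n\mathrm{tr}\,\varphi(A/d)=\log n-\sum_{k\ge2}\frac{p_k}{k(k-1)}.\tag{16}$$
In particular $b(t)\le1$, so bounded $n$ is absorbed by the constants.

Let $\rho_k\le(2\sqrt{d-1}/d)^k$ be the $k$-step return probability on the $d$-regular tree. Put $e_k=n(p_k-\rho_k)$. Then $d^ke_k$ counts the closed $k$-step walks that do not reduce to a point when backtracks are erased. So $e_k\ge0$, and $\mathcal H_{\rm VN}$ equals a constant minus $\Delta/n$, where
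$$\Delta=\sum_{k\ge2}\frac{e_k}{k(k-1)}\ \ge\ \frac{2Z_j}{(j-1)d^j}\quad\text{for every }j\ge3.\tag{17}$$
If $K$ is any even integer and $k\ge K\ge2$, then $p_k\le p_K$. Hence
$$\sum_{k>K}\frac{e_k}{k(k-1)}\le\frac{e_K+n\rho_K}K.\tag{18}$$

**Lemma C.1.** *We have $\pi(\Delta)\le C$ for an absolute constant $C$.*

*Proof.* If $d>n/8$, then $\Delta\le np_2\le8$. Otherwise take $K=2\lceil n^{1/4}\rceil$, so that $n\rho_K\le1$. By (18), it suffices to prove $\pi(e_k)\le C$ for $k\le K$. Erasing backtracks turns a random walk into a uniform non-backtracking walk of random length. So it suffices to show that, in a uniform simple pairing, such a walk of length $1\le l\le K$ is closed with probability at most $C/n$.

Reveal pairs as the walk uses them. Given at most $K$ revealed pairs, an unrevealed half-edge $i$ is paired with a specified half-edge $j$ with probability at most $2/N$. Indeed, for each such pairing there are at least $N-2K-2d(d+1)\ge N/2$ unrevealed $j'$ with $(j,j')$ unblocked. Applying $(j\,j')$ preserves simplicity and the revealed pairs. The result determines $j'$, as the partner of $i$, and hence the original pairing.

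Call a step a *coincidence* if a newly revealed pair leads to a visited vertex. A closed walk needs at least one. Two or more occur with probability at most $C(K^2/n)^2\le C/n$.

Suppose there is exactly one, at step $a$, leading to the vertex visited at time $b<a$. To be closed, the walk must continue around the resulting cycle in the same direction and finish by retracing its first $b$ steps. Thus $b\le l-a$, and the last $l-a$ steps are determined. The total probability is at most
$$\frac2n\sum_{a\le l}(l-a+1)2^{-(l-a)}\le\frac8n.\qquad∎$$

**Lemma C.2.** *For fixed even $K\ge2$ and $s\le\log(n/d)+1$,*
$$b(t)\le C_K\big(e^{-3s}/d+1/n+d^{-K/2}\big).$$

*Proof.* Put $y_j(t)=d^{-j}\mathbb EZ_j(G_t)$ for $3\le j\le K$. Always $Z_j\le nd^{j-1}$. By the counts in Appendix A.1, a given $j$-cycle is destroyed in one step with probability at least $j\zeta(1-Cd/n)$.

Each valid switch has probability $\zeta/(2m)$. A new $j$-cycle with one new edge arises by switching the end edges of a walk of length $j+1$, and there are $nd^{j+1}$ such walks. A new $j$-cycle with two new edges arises either from an old $j$-cycle through both removed edges, or from two old cycles of total length $j$. Therefore
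$$y_j(t+1)\le\Big(1-j\zeta+\frac{C\zeta d}n\Big)y_j(t)+C\zeta\Big(1+\sum_{3\le a\le j-3}y_a(t)\Big).$$
Since $sd/n\le C$, induction on $j$ gives $y_j(t)\le C(1+ne^{-3s}/d)$.

A walk counted by $d^ke_k$ has connected support with at most $k$ vertices, and this support contains a cycle. Choose the cycle, of length $j$. The other vertices can then be chosen in at most $Cd^{k-j}$ ways, and the walk in at most $k^k$ ways. Thus $e_k\le C\sum_{j\le k}Z_j/d^j$ for $k\le K$.

Combining this with (18) and $\rho_K\le(4/d)^{K/2}$ gives
$$\mathbb E\Delta(G_t)\le C_K\big(1+ne^{-3s}/d+nd^{-K/2}\big).$$
Lemma C.1 completes the proof. ∎

*Proof of Theorem 4.3.* The lower bound is trivial if $d>n/4$ or $s>\log n$. Otherwise use the graph from the proof of Corollary 4.2, which has at least $cnd^2$ triangles. By (1) and (17), $\mathbb E\Delta(G_t)\ge cne^{-3s}/d$. Now apply Lemma C.1.

For the upper bound, note that $b(t)$ is nonincreasing, because $P$ contracts the supremum norm. Since $3-\gamma\ge5/2$, it suffices to consider $s\le\frac25\log(n/d)+1$.

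Extend $\mathcal H_{\rm VN}$ to all pairings by the first expression in (16), with each loop contributing $2$ to the diagonal of $A$. A transposition changes $A$ by a matrix of rank at most four. By eigenvalue interlacing and the bounded variation of $\varphi$, this invariant function has Lipschitz constant at most $C/n$.

Any two graphs in $\Omega$ are joined by at most $m$ valid switches [24]. Each switch lifts to a transposition between simple pairings, and these have no cores with fewer than three edges. Applying (6) with $k=3$ and $\eta=1/5$ gives absolute constants $c_0,C_0>0$ such that
$$b(t)\le d^{C_0}e^{-3s}\qquad\text{for }d\le n^{c_0}.\tag{19}$$

Let $B=\max\{(C_0+1)/\gamma,\,1/c_0\}$. If $s\le B\log d$, use Lemma C.2 with $K\ge6B+2$, so that $d^{-K/2}\le e^{-3s}/d$. If $s>B\log d$, then $d\le n^{c_0}$ and $d^{C_0+1}\le e^{\gamma s}$, so (19) gives the claim.

For $\gamma=0$, use (19) when $d\le d_0$, and Lemma C.2 with $K\ge2/\epsilon$ when $d\ge n^\epsilon$. ∎

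*Proof of Corollary 4.4.* The first assertion follows from Theorem 4.1, since $d_{\rm TV}(\Pi_s,\Pi_\infty)\le\Sigma$. If $\Sigma\to\infty$, then $s\le\log n$ for large $n$, and (13) shows that $\max_{j\le J}Y_j\to\infty$ in probability. By (17), $\Delta(G_t)\to\infty$ in probability. By Lemma C.1, $\Delta$ is tight under $\pi$. Since $\Delta$ is a function of $\mathcal H_{\rm VN}$, a threshold on the entropy separates the two laws. ∎
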